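# The Probability That Global k-Means Is Optimal for Large Smooth Log-concave Samples on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global k-means rests on the assumption that k-means can reach an optimal partition into $M$ clusters from the centroids of an optimal partition into $M-1$ clusters and one well-chosen new center. Hansen, Ngai, Cheung and Mladenović (2005) refuted it with specially built examples. We determine how often it holds for $N$ independent points from a smooth log-concave density on the line, when $N\to\infty$ with $M$ fixed. It fails with probability bounded away from zero for every $M\ge3$, and it holds with probability $2^{-M+o(M)}$. The exponent is the same whether the new center is a data point or any real number, and even if $o(M)$ old centroids may also be relocated. It is also the exponent of one run of k-means from random data points. For such a run we find the exact limit of the probability of success: it is the square root of a determinant, equal to $\sqrt M/2^{M-1}$ for uniform data. The results concern exact optimality, since relative errors tend to zero in this setting.

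**Keywords:** Clustering; k-means; Global k-means; Minimum sum-of-squares; Probabilistic analysis.

## 1. Introduction

A standard way to group a set $X$ of $N$ points is to seek a partition into clusters $C_1,\dots,C_M$, with centroids $m_1,\dots,m_M$, of least *value*
$$\sum_{i=1}^M\sum_{x\in C_i}\|x-m_i\|^2 .$$
The usual heuristic is k-means (Lloyd 1982). It assigns each point to the nearest of $M$ centers, moves each center to the centroid of its cluster, and repeats until nothing moves.

Global k-means (Likas, Vlassis and Verbeek 2003) introduces the centers one at a time. It tries each point of $X$ as the new center, runs k-means, and keeps the best outcome. Its rationale is the following *incremental assumption*: some new center, added to the centroids of an optimal $(M-1)$-partition, leads k-means to an optimal $M$-partition.

Hansen, Ngai, Cheung and Mladenović (2005) showed that for every $M\ge3$ there are data, already on the line, for which no new center does so. This leaves open whether such data are rare, and whether a better insertion rule would succeed on ordinary samples.

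We answer both questions for large samples from a smooth log-concave density on the line. We have two aims:

(i) to find the limit, as $N\to\infty$, of the probability that one run of k-means is optimal;

(ii) to show that the incremental assumption holds with probability $2^{-M+o(M)}$, where $N\to\infty$ first, so that no insertion rule has a better exponential rate than that single run.

Section 2 reviews earlier work. Section 3 gives a deterministic obstruction to the incremental assumption. Section 4 describes a large sample near the boundaries of its optimal clusters. The two theorems are in Section 5, and Section 6 concludes. The more technical proofs are in the Appendix.

## 2. Earlier Work on the Optimality of k-Means and Global k-Means

The closest work is that of Hansen et al. (2005). Besides the result just quoted, they prove that a suitable new center exists for $M=2$, apart from a degenerate case, although it need not belong to $X$. In their experiments global k-means is optimal for small $M$ and makes small errors for larger $M$. Later variants change the insertion rule (Bagirov 2008; Vardakas and Likas 2024), while j-means relocates existing centroids (Hansen and Mladenović 2001). We know of no earlier estimate of the probability that the incremental assumption holds.

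If the sample is replaced by a log-concave density on the line, k-means has a unique fixed point and converges to it (Trushkin 1982; Kieffer 1983). These densities therefore look like the most favorable case for the assumption. Pollard (1981, 1982) proved consistency and asymptotic normality of optimal sample centroids, and Bubeck, Meilă and von Luxburg (2012) studied the effect of initialization for Gaussian mixtures. These results do not distinguish partitions that differ in a few points, which is what exact optimality requires. Lederman et al. (2026) exhibit a different kind of failure, in high dimension and high noise, where nearly every partition is a fixed point.

Several of our tools have known antecedents:

(i) Counting sign changes is classical for totally positive kernels (Karlin 1968) and tridiagonal dynamical systems (Smillie 1984).

(ii) The formula for $\Pr(U^+)$ in Proposition 2 is a ballot theorem. See Takács (1967) for one boundary, and Chaumont and Liu (2016) for a determinantal ballot theorem.

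(iii) For one boundary, a close relative of our square-root formula, and the same splitting into two independent sides, occur in the work of Vysotsky (2008) on sticky particles.

(iv) Formula (10) is an elementary case of the Kac–Rice formula (Azaïs and Wschebor 2009).

## 3. An Obstruction to the Incremental Assumption

From now on $X\subset\mathbf R$ and $n=M-1$. Centers $c_1\le\dots\le c_M$ have *thresholds* $s_i=(c_i+c_{i+1})/2$ for $1\le i\le n$. With $s_0=-\infty$ and $s_M=\infty$, cluster $i$ is $X\cap(s_{i-1},s_i]$. A center whose cluster is empty stays in place, so an iteration preserves the order of the centers.

An $M$-partition is *stable* if its clusters are nonempty and it is reproduced from its own centroids. An *$r$-extension* of $M-1$ centroids is obtained by deleting $r-1$ of them and adding any $r$ real numbers. The incremental assumption concerns $r=1$.

**Example 1** *Let $M=4$ and $X=\{1,2,\dots,24\}$, with $7$ moved to $6.99$ and $18$ moved to $18.01$.*

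Optimal clusters on the line are intervals. Before the two moves, the best interval partitions into four and three clusters have equal cluster sizes and values 70 and 126. The next best values are 73 and 130. The moves change the square root of any value by less than $0.015$, so the optimal partitions are unchanged. To two decimals, their centroids are
$$m=(3.5,\,9.5,\,15.5,\,21.5),\qquad \nu=(4.5,\,12.5,\,20.5).$$
The partition with sizes $7,5,5,7$ is also stable, with centroids $q\approx(4,10,15,21)$. The vector $q-m$ has a positive entry followed by a negative one. By the next result, this rules out every new center at once.

**Proposition 1** *Let $m$ and $q$ be the centroid vectors of stable $M$-partitions $P$ and $Q$. Suppose that $q-m$ has a subsequence of length $2r$ with strict signs $+,-,\dots,+,-$. If $q_i<\nu_i<q_{i+1}$ for $1\le i\le n$, then k-means does not reach $P$ from any $r$-extension of $\nu$.*

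*Proof.* Let one iteration take $c$ to $c'$. We first show that every alternating sign pattern occurring as a subsequence of $c'-q$ also occurs in $c-q$.

Let $s$ and $t$ be the thresholds of $c$ and $q$, and suppose $c_i'>q_i$. If cluster $i$ is empty, then $c_i>q_i$, and we call $i$ its own parent. Otherwise $s_l>t_l$ for some $l\in\{i-1,i\}$, because the mean of the points in an interval is nondecreasing in both endpoints. Hence $c_j>q_j$ for some $j\in\{l,l+1\}$, and we call $j$ the parent of $i$. Negative entries are treated in the same way.

Indices $i<i'$ of opposite signs have distinct parents. Their parents could be in reverse order only if $i'=i+1$ and both used $l=i$. This is impossible, since $s_i-t_i$ has only one sign. The claim follows.

Thus, if $P$ is reached from $c$, then $c-q$ contains $r$ successive patterns $-,+$. Let $Z_i$ be the number of added centers minus the number of deleted centers in $(-\infty,q_i]$. Exactly $i-1+Z_i$ entries of $c$ lie in this half-line. So $c_i<q_i$ implies $Z_i\ge1$, and $c_j>q_j$ implies $Z_j\le0$. A pattern $-,+$ at $i<j$ therefore requires a deletion in $(q_i,q_j]$. We obtain $r$ deletions, a contradiction. □

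## 4. Stable Partitions of a Large Sample

Call a density $f$ *smooth log-concave* if $f=e^{-V}$ on an interval $(a,b)$, possibly unbounded, with $V$ convex and twice continuously differentiable, and $f=0$ elsewhere. The uniform, normal, exponential and logistic densities are examples. Let $X$ consist of $N$ independent points from such a density. Its optimal $M$-partition is almost surely unique and stable. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, for fixed $f$ and $M$.

Let $\Delta=\{t:a<t_1<\dots<t_n<b\}$. A vector $t\in\Delta$ cuts $(a,b)$ into $M$ *cells*, with masses $p_i$ and centroids $\mu_i$ under $f$. Put $T(t)_i=(\mu_i+\mu_{i+1})/2$. By the theorem of Trushkin (1982) and Kieffer (1983), $T$ has a unique fixed point $\tau$, which gives the optimal $M$-level quantizer of $f$, and $T^l(t)\to\tau$ for every $t\in\Delta$.

The derivatives of $\mu_i$ with respect to $t_{i-1}$ and $t_i$ are
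$$\alpha_i=\frac{f(t_{i-1})(\mu_i-t_{i-1})}{p_i},\qquad \beta_i=\frac{f(t_i)(t_i-\mu_i)}{p_i},$$
where we set $\alpha_1=\beta_M=0$. The Jacobian $A$ of $T$ is tridiagonal:
$$A_{i,i-1}=\frac{\alpha_i}2,\qquad A_{ii}=\frac{\beta_i+\alpha_{i+1}}2,\qquad A_{i,i+1}=\frac{\beta_{i+1}}2 .$$
Unless stated otherwise, all these quantities are evaluated at $\tau$. Define
$$D=D_M=\det(I-A).$$
The next two lemmas are proved in the Appendix.

**Lemma 1** *(a) The spectral radius $\rho$ of $A$ is less than one.*

*(b) The centroids $\nu_i$ of the optimal $(M-1)$-level quantizer satisfy $\mu_i<\nu_i<\mu_{i+1}$.*

*(c) For each $\eta>0$, the oscillation of $V$ is at most $\eta$ on all but $o(M)$ cells as $M\to\infty$.*

*(d) $D_M\ge c_fM^{-2}4^{-M}$ for a constant $c_f>0$.*

Let $T_N$ be the analogue of $T$ with sample means. By the uniform law of large numbers, $T_N\to T$ almost surely, uniformly on compact subsets of $\Delta$. We identify a stable partition with its threshold vector $t=T_N(t)$, and write $t^\circ$ for the optimal one.

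**Lemma 2** *The maximum of $\sqrt N\,|t-\tau|$ over all stable $t$ is bounded in probability.*

In particular, the values of all stable $M$-partitions are within a factor $1+o(1)$ of the optimum.

Let $v>0$ satisfy $Av=\rho v$. Scale $v$ so that the box $[\tau-v,\tau+v]$ lies in $\Delta$ and $T$ maps $\tau\pm v$ into its interior. W.h.p. this box contains all stable vectors, and $T_N$ maps it monotonically into itself. Iterating from $\tau+v$ and $\tau-v$ then gives a largest stable vector $t^+$ and a smallest one $t^-$.

Call $s\in\Delta$ *high* if $T^l(s)>\tau$ in every coordinate for some $l$. Then $\tau<T^l(s)<\tau+v$ for all large $l$. If the initial thresholds of k-means tend in probability to a high vector, its thresholds w.h.p. enter $[t^+,\tau+v]$, and so it stops at $t^+$. *Low* vectors are defined symmetrically and lead to $t^-$.

To compare stable partitions we magnify the data near the thresholds. Put
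$$f_i=f(\tau_i),\quad h_i=\tau_i-\mu_i=\mu_{i+1}-\tau_i,\quad g_i=h_i/f_i,\quad B_{ij}=f_iA_{ij}/f_j .$$
The matrix $B$ is similar to $A$. With $G=\operatorname{diag}(g_i)$, the matrix $GB$ is symmetric, and
$$k^{\mathsf T}GBk=\sum_{i=1}^M\frac{w_i(k)^2}{2p_i},\qquad w_i(k)=h_{i-1}k_{i-1}+h_ik_i,$$
where the terms $h_0k_0$ and $h_Mk_M$ are zero. As $\rho<1$, the matrix $G(I-B)$ is positive definite.

A *configuration* consists of $n$ locally finite sets of reals. Number the points of the $i$th set as $\dots<u_{i,0}\le0<u_{i,1}<\cdots$. Let $\Pi_i(x)=\max\{l:u_{i,l}\le x\}$, and let $\Pi$ act on vectors coordinatewise. Define $\Phi_i$ by $\Phi_i(0)=0$ and $\Phi_i(l)-\Phi_i(l-1)=u_{i,l}$. For $k\in\mathbf Z^n$ put
$$F(k)=\Pi(Bk),\qquad H(k)=\sum_i g_i\Phi_i(k_i)-\tfrac12k^{\mathsf T}GBk .$$
If $e_i$ is the $i$th unit vector, then
$$H(k+e_i)-H(k)=g_i\left(u_{i,k_i+1}-(Bk)_i-B_{ii}/2\right).\tag{1}$$

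The sample seen from $t$ is the configuration $\omega_N(t)$ whose $i$th set is $Nf_i(X-t_i)$. For stable $t$, let $t[k]$ be the partition obtained by moving cut $i$ past $k_i$ points to the right, or past $-k_i$ points to the left. Uniformly over stable $t$ and bounded $k$, with errors tending to zero in probability, passing from $t$ to $t[k]$ has these effects:
$$\text{centroid } i \text{ moves by } \frac{w_i(k)+o(1)}{Np_i},\qquad \text{threshold } i \text{ moves by } \frac{(Bk)_i+o(1)}{Nf_i}.\tag{2}$$
If the moved points of $\omega_N(t)$ lie in a fixed bounded interval, then also
$$\text{the value increases by } 4\,(H(k)+o(1))/N.\tag{3}$$
Indeed, by Lemma 2, cluster $i$ has $N(p_i+o(1))$ points, and a point crossing cut $i$ is at distance $h_i+o(1)$ from both adjacent centroids. This gives (2). With the old centroids $m_i$ fixed, reassigning such a point $x$ costs $2(m_{i+1}-m_i)|x-t_i|$. Recentering a cluster saves its size times the squared shift. This gives (3).

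Thus $F$ describes an iteration of k-means and $H$ describes the value. Call $k$ *$\varepsilon$-fixed* if $\Pi_i((Bk)_i\pm\varepsilon)=k_i$ for all $i$ and both signs. By (2), w.h.p. $t[k]$ is stable whenever $k$ lies in a given finite set and is $\varepsilon$-fixed for $\omega_N(t)$.

Now let the configuration consist of $n$ independent Poisson processes of rate one. Almost surely,
$$\Pi(x)=x+o(|x|),\qquad H(k)=\tfrac12k^{\mathsf T}G(I-B)k+o(|k|^2)\tag{4}$$
at infinity, $H(k)\ne0$ for $k\neq0$, and every fixed point of $F$ is $\varepsilon$-fixed for some $\varepsilon>0$.

A *right trap* is a nonzero $k\ge0$ with $F(k)=k$. *Left traps* are defined with $k\le0$. Any nonzero $k\ge0$ with $F(k)\ge k$ *grows* into a right trap as follows: while $F(k)_i>k_i$ for some $i$, replace $k$ by $k+e_i$. This preserves $F(k)\ge k$. The index $i$ is in or next to the support of $k$, and by (1)
$$\text{each step lowers } H \text{ by at least } g_iB_{ii}/2.\tag{5}$$
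The process stops because $H$ is bounded below.

Let $U^+$ and $U^-$ be the events that there is no right trap and no left trap, respectively. Let $O$ be the event that $H(k)>0$ for all $k\ne0$. Let $O^+$ and $O^-$ be its versions restricted to $k\ge0$ and to $k\le0$.

**Proposition 2** *$\Pr(U^\pm)=\Pr(O)=D$ and $\Pr(O^\pm)=\sqrt D$. Moreover, $\Pr(U^\pm\mid O)=\sqrt D$ and $\Pr(U^+\cap U^-\mid O)=D$.*

*Proof.* Put $\Theta(x)=x-B\Pi(x)$ for $x\in\mathbf R^n$. For each $\theta$, the map $x\mapsto\Pi(x)$ is a bijection from $\Theta^{-1}(\theta)$ onto the solutions of
$$k=\Pi(\theta+Bk).\tag{6}$$
By (4) there are finitely many solutions. The right side is monotone in $k$, and it preserves all large boxes $[-Lv',Lv']$, where $v'>0$ is a Perron vector of $B$. So there is a largest solution.

Let $Z$ be the set of $x$ for which the configuration with its origins moved to $x$ belongs to $U^+$. Then $x\in Z$ exactly when $\Pi(x)$ is the largest solution of (6) for $\theta=\Theta(x)$. Hence $\Theta$ maps $Z$ bijectively onto $\mathbf R^n$. It preserves the volume of subsets of $Z$, since it is a translation on each of countably many boxes.

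By (4), $\Theta(x)=(I-B)x+o(|x|)$. So the part of $Z$ inside $(I-B)^{-1}[-L,L]^n$ has volume $(2L)^n(1+o(1))$ as $L\to\infty$, while this region has volume $(2L)^n/D$. Taking expectations of the ratio and using stationarity gives $\Pr(U^+)=D$. The same holds for $U^-$ by symmetry.

Next let $H_\theta(k)=H(k)-\theta^{\mathsf T}Gk$. By (4) it has a minimizer, which is unique unless $\theta$ lies on one of countably many hyperplanes. By (1), applied at $k$ and at $k-e_i$, a minimizer solves (6). After the origins are moved to $x$, the function $H$ becomes
$$k\mapsto H_{\Theta(x)}(\Pi(x)+k)-H_{\Theta(x)}(\Pi(x)).$$
So almost every fibre of $\Theta$ contains exactly one $x$ at which $O$ holds, and no fibre contains two. The same volume argument gives $\Pr(O)=D$.

Write $k=k'+k''$, where $k'\ge0\ge k''$ have disjoint supports. As $GB$ has nonnegative entries, $H(k)\ge H(k')+H(k'')$. Hence $O=O^+\cap O^-$. These two events depend on opposite half-lines, so they are independent and equally likely. Each has probability $\sqrt D$.

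Finally, if $O^+$ fails, a minimizer of $H$ over $k\ge0$ is almost surely nonzero, and by (1) it satisfies $F(k)\ge k$. It grows into a right trap. So $U^+\subset O^+$ almost surely, and likewise $U^-\subset O^-$. Therefore $\Pr(U^\pm\cap O)=D\sqrt D$ and $\Pr(U^+\cap U^-\cap O)=D^2$. □

An event about configurations is *local* if it depends only on the points in some fixed bounded interval. The following result, proved in the Appendix, carries these identities over to the sample.

**Proposition 3** *As $N\to\infty$:*

*(a) $\Pr(\omega_N(t^\circ)\in E)\to\Pr(E\mid O)$ for every local event $E$;*

*(b) $\Pr(t^\circ=t^+)$ and $\Pr(t^\circ=t^-)$ tend to $\sqrt D$, and $\Pr(t^\circ=t^+=t^-)$ tends to $D$.*

## 5. The Probability of Reaching the Optimum

We begin with a single run.

**Theorem 1** *Let $f$ be smooth log-concave on $(a,b)$, and let $M\ge2$. For Lebesgue-almost every choice of $M$ initial centers in $(a,b)$, the probability that k-means stops at the optimal $M$-partition tends to $\sqrt{D_M}$ as $N\to\infty$. The same holds if the initial centers are $M$ distinct points of $X$ chosen uniformly at random.*

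*Proof.* We show that almost every start is high or low. The matrix $A$ is primitive, and it is self-adjoint for the inner product with weights $f_ih_i$. Use this inner product. On the orthogonal complement of $v$, the norm of $A$ is some $\rho'<\rho$.

Let $s$ be neither high nor low, and put $d_l=T^l(s)-\tau$. Then $d_{l+1}=A_ld_l$ with $A_l\to A$. Unless $d_l$ is eventually zero, every limit point $u$ of $d_l/\|d_l\|$ is orthogonal to $v$. Otherwise some $A^ju$, and hence some $d_{l+j}$, would have all its entries of one strict sign. Thus $\limsup\|d_l\|^{1/l}\le\rho'$.

If $s'>s$ coordinatewise, the differences $d'_l=T^l(s')-T^l(s)$ are positive. Hence $\langle d'_{l+1},v\rangle=(\rho+o(1))\langle d'_l,v\rangle$, and $\|d_l'\|^{1/l}\to\rho$. So $s$ and $s'$ cannot both be exceptional. Each line of center vectors in direction $(1,\dots,1)$ therefore contains at most one exceptional start. By Fubini's theorem these starts form a null set, and Proposition 3(b) gives the first statement.

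Random data points have a joint density. So they are almost surely high or low, and w.h.p. they lead to $t^+$ or $t^-$ accordingly. By the law of large numbers for U-statistics, the proportion of high $M$-subsets of $X$ tends to a constant $\pi$. The probability of success tends to $\pi\sqrt D+(1-\pi)\sqrt D$. □

**Example 2** *For the uniform density, $4(I-A)$ has diagonal entries $2$ and adjacent entries $-1$. Hence $D_M=M/4^{M-1}$, and the limit is $\sqrt M/2^{M-1}$. For the normal density and $M=2$, the limit is $\sqrt{1-2/\pi}\approx0.603$.*

We now let the new center be chosen with full knowledge of the data. Consider the following events:

- $\mathcal G$: global k-means returns the optimal $M$-partition.
- $\mathcal L$: k-means reaches the optimal $M$-partition from the centroids of the optimal $(M-1)$-partition and some $y\in\mathbf R$.
- $\mathcal L_X$: the same holds with some $y\in X$.
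- $\mathcal R_r$: k-means reaches the optimal $M$-partition from some $r$-extension of the centroids of some stable $(M-1)$-partition.

Clearly $\mathcal L_X\subset\mathcal L\subset\mathcal R_1\subset\mathcal R_r$. Our main result is the following.

**Theorem 2** *Let $f$ be a smooth log-concave density on the line.*

*(i) For every $M\ge2$, both $\liminf_N\Pr(\mathcal G)$ and $\liminf_N\Pr(\mathcal L_X)$ are at least*
$$2\sqrt{D_M}-D_M\ \ge\ \sqrt{c_f}\;2^{-M}/M .$$

*(ii) For every $M\ge3$, $\limsup_N\Pr(\mathcal L)<1$.*

*(iii) For every $\varepsilon>0$ there are $\delta>0$ and $M_0$ such that, for $M\ge M_0$ and $1\le r\le\delta M$,*
$$\limsup_{N\to\infty}\Pr(\mathcal R_r)\le(1/2+\varepsilon)^M .$$

*Consequently $\sqrt{D_M}=2^{-M+o(M)}$. The lower and upper limits in $N$ of $\Pr(\mathcal G)$, $\Pr(\mathcal L_X)$ and $\Pr(\mathcal L)$, and of $\Pr(\mathcal R_r)$ for $r=o(M)$, are all $2^{-M+o(M)}$.*

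The proof is in the Appendix. The constant $1/2$ in (iii) is best possible by (i). The range of $r$ is best possible up to a constant factor, since $\mathcal R_M$ always holds. Table 1 evaluates the formulas for uniform data.

Table 1. Limiting probability of exact optimality for uniform data (rounded)

| $M$ | 2 | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|---|
| One run of k-means | 0.707 | 0.433 | 0.250 | 0.140 | 0.041 | 0.006 |
| Global k-means, lower bound | 0.914 | 0.679 | 0.438 | 0.260 | 0.081 | 0.012 |

## 6. Conclusions

Among large smooth log-concave samples on the line, counterexamples to the incremental assumption form a positive fraction for every $M\ge3$. For large $M$ they form all but a fraction $2^{-M+o(M)}$. In the exponent, the best possible new center gains nothing over one random start. Any gain in a single incremental step requires relocating a number of centroids proportional to $M$.

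The partitions returned are nevertheless almost optimal in value. Both facts agree qualitatively with the experiments of Hansen et al. (2005), although their data are multidimensional.

Our results do not cover dimensions above one, $M$ growing with $N$, or repeated jumps with k-means run between them, as in j-means. The exact limit of $\Pr(\mathcal L)$ for $M\ge3$ also remains to be found.

## Appendix

**Proof of Lemma 1.**

(a) For any $t\in\Delta$, let $Y_i$ have density $f/p_i$ on cell $i$. Integration by parts gives
$$\lambda_i:=1-\alpha_i-\beta_i=\operatorname{Cov}(Y_i,V'(Y_i))+b_i .\tag{7}$$
Here $b_1=(\mu_1-a)f(a+)/p_1$ if $a$ is finite, $b_M=(b-\mu_M)f(b-)/p_M$ if $b$ is finite, and $b_i=0$ otherwise. As $V'$ is nondecreasing, $\lambda_i\ge0$.

If all the covariances vanish, then $V$ is affine. In that case some endpoint is finite and $f$ has a positive limit there, so $b_1+b_M>0$. Thus some $\lambda_i$ is positive. Row $j$ of $A$ sums to $1-\kappa_j$, where $\kappa_j=(\lambda_j+\lambda_{j+1})/2$. Since $A$ is nonnegative and irreducible, $\rho<1$.

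(b) Let $\sigma_1,\dots,\sigma_{M-2}$ be the thresholds of $\nu$, and put $\sigma_{M-1}=b$. Suppose that $d=\max_{i\le M-2}(\tau_i-\sigma_i)\ge0$, and take the largest $i$ attaining it. The derivatives of a centroid with respect to its thresholds are positive and sum to at most one. Hence $\mu_i\le\nu_i+d$ and $\mu_{i+1}<\nu_{i+1}+d$. Averaging gives $\tau_i<\sigma_i+d$, a contradiction. So $\tau_i<\sigma_i$ for all $i\le n$, and $\mu_i<\nu_i$. The other inequality is symmetric.

(c) For a density with a finite moment of some order above two, the empirical distribution of the points of an optimal $M$-level quantizer converges weakly to the density proportional to $f^{1/3}$ (Graf and Luschgy 2000, Theorem 7.5). So all but an arbitrarily small fraction of the cells lie in a fixed compact subinterval of $(a,b)$. There $V$ has bounded variation, so only boundedly many of these cells have oscillation above $\eta$.

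(d) Write $D[i,j]$ for the principal minor of $I-A$ on the indices $i,\dots,j$. Since $(I-A)^{-1}$ is nonnegative and maps $\kappa$ to $(1,\dots,1)$, Cramer's rule gives
$$D\ge\kappa_j\,D[1,j-1]\,D[j+1,n].$$
The same argument for principal blocks gives $D[1,i]\ge A_{i,i+1}D[1,i-1]$ and $D[i,n]\ge A_{i,i-1}D[i+1,n]$.

Let $\bar f_i$ be the supremum of $f$ on cell $i$. The centroid is at distance at least $p_i/(2\bar f_i)$ from each end of the cell, so
$$\beta_i\ge\frac{f(\tau_i)}{2\bar f_i}\quad(i\le n),\qquad\alpha_i\ge\frac{f(\tau_{i-1})}{2\bar f_i}\quad(i\ge2).\tag{8}$$
As $f$ is unimodal, the products of these bounds telescope, and
$$D\ge\kappa_j\prod_{i=2}^{j}\frac{\beta_i}2\prod_{i=j+1}^{n}\frac{\alpha_i}2\ \ge\ \kappa_j\,4^{1-n}\left(\frac{f(\tau_j)}{\sup f}\right)^2 .$$

If $V$ is not affine, choose a compact interval $J\subset(a,b)$ of positive length on which $V''$ is positive. By the theorem quoted in (c), for large $M$ the cells contained in $J$ cover half of it. One of them, cell $j$, has length at least $|J|/(2M)$. By (7), $\kappa_j$ is at least a constant times $M^{-2}$, and $f(\tau_j)$ is bounded below.

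If $V$ is affine, we may assume that $f$ is nonincreasing and $a$ is finite. Then $b_1\ge1/2$ and $\tau_1\to a$, so we take $j=1$. Adjusting the constant covers the finitely many small $M$. □

**Proof of Lemma 2.**

We first bound the centroids. Fix $x_0\in(a,b)$. The function $\Lambda(x)=-\log\int_x^bf$ is convex, so $\Lambda'\ge\Lambda'(x_0)>0$ on $[x_0,b)$. Its values at the sample points are standard exponential variables. List them as $E_1>\dots>E_N$, and put $E_{N+1}=0$. If exactly $l\ge1$ points exceed some $s\ge x_0$, their mean excess over $s$ is at most
$$\frac1{l\Lambda'(x_0)}\sum_{j\le l}(E_j-E_{l+1})=\frac1{l\Lambda'(x_0)}\sum_{j\le l}j(E_j-E_{j+1}).$$
The summands on the right are independent standard exponentials. So the maximum over $l$ is bounded in probability.

For a stable partition, $m_{i+1}-m_i=2(m_{i+1}-t_i)=2(t_i-m_i)$. The estimate above and its mirror image bound all these gaps. Since the sample mean lies in $[m_1,m_M]$, all centroids of all stable partitions are simultaneously bounded in probability.

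Almost surely, sample masses and first moments converge uniformly over intervals. On this event, take a sequence of stable partitions with $N\to\infty$ whose centroids and thresholds converge to finite vectors $m$ and $t$. Some limiting cell $i$ has positive mass, and $m_i$ is its centroid under $f$. If $i\le n$, then
$$a<m_i<t_i<2t_i-m_i=m_{i+1}\le\min(b,t_{i+1}),$$
so cell $i+1$ also has positive mass. Continuing in both directions gives $t\in\Delta$ and $T(t)=t$, that is, $t=\tau$. Hence all stable vectors tend to $\tau$ in probability.

Near $\tau$ we have $|t-T(t)|\ge c|t-\tau|$ for some $c>0$, because $I-A$ is invertible. Also $\sqrt N\sup|T_N-T|$ is bounded in probability there, by Donsker's theorem for the functions $\mathbf 1_{(u,u']}(x)$ and $x\mathbf 1_{(u,u']}(x)$. The lemma follows. □

**Proof of Proposition 3.**

Fix small disjoint intervals around the $\tau_i$, leaving $M$ complementary intervals of positive mass. Let $\mathcal F$ record the sample points in the small intervals and the number of points in each complementary interval. Let $\Gamma$ be the event, which holds w.h.p., that each of these numbers is at least half its expectation.

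Put $t_z=\tau+z/\sqrt N$. Given $K$ and a local event $E$, let $S_N(E)$ be $\mathbf 1_\Gamma$ times the number of stable $t_z$ with $z\in[-K,K]^n$ and $\omega_N(t_z)\in E$. We claim that
$$\limsup_N\ \mathrm E\,S_N(E)\le\Pr(E)/D.\tag{9}$$

Given $\mathcal F$, the sums of the points in the complementary intervals are independent. Each is a sum of independent, identically distributed variables with bounded density and finite variance. After standardization their densities converge uniformly to the normal density, by the local limit theorem (Petrov 1975, Chapter VII).

Let $\bar T_N(t)=\mathrm E[T_N(t)\mid\mathcal F]$. On $\Gamma$, the vector $\sqrt N(T_N(t_z)-\bar T_N(t_z))$ is the image of the standardized sums under an $\mathcal F$-measurable bidiagonal $n\times M$ matrix. Its nonzero entries are bounded above and below, and converge in probability to constants independent of $z$. Conditioning on the last sum shows that the conditional density $\varphi_{N,z}$ of this vector is bounded by a constant. It also shows that $\sup|\varphi_{N,z}-\varphi|\to0$ in probability, for a fixed normal density $\varphi$ on $\mathbf R^n$.

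The points recorded in $\mathcal F$ cut the range of $t_z$ into finitely many boxes. On each box $T_N$ takes a single value. The box contains a stable vector exactly when it contains this value, and the two then coincide. Put $\psi_N(z)=\mathbf 1\{\omega_N(t_z)\in E\}$, which is $\mathcal F$-measurable for large $N$. Summing over the boxes gives
$$\mathrm E[S_N(E)\mid\mathcal F]=\mathbf 1_\Gamma\int_{[-K,K]^n}\psi_N(z)\,\varphi_{N,z}\!\left(\sqrt N\,(t_z-\bar T_N(t_z))\right)dz.\tag{10}$$

There are $\sqrt N(f_i|z_i|+o(1))$ points between $\tau_i$ and $(t_z)_i$. The computation that gave (2) therefore shows that, in probability,
$$\sqrt N\,(t_z-\bar T_N(t_z))=(I-A)z-W_N+o(1),\qquad W_N=\sqrt N\,(\bar T_N(\tau)-\tau),$$
and $W_N$ is bounded in probability.

If $z$ and $z'$ differ in every coordinate, the restrictions of $\omega_N(t_z)$ and $\omega_N(t_{z'})$ to a bounded interval converge jointly, in total variation, to independent Poisson configurations. Taking second moments, we get
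$$\int_{[-K,K]^n}(\psi_N(z)-\Pr(E))\,\varphi((I-A)z-w)\,dz\to0$$
in probability for each $w$. By equicontinuity this holds uniformly for bounded $w$, and hence for $w=W_N$. Since $\int_{\mathbf R^n}\varphi((I-A)z-w)\,dz=1/D$, bounded convergence in (10) proves (9).

(a) Let $O_{R,\varepsilon}$ be the event that $H(k)>-\varepsilon$ for all $|k|\le R$. It is local, because $H(k)>0$ whenever such a $k$ moves a sufficiently distant point. By (3), $\omega_N(t^\circ)\in O_{R,\varepsilon}$ w.h.p. So (9) and Lemma 2, with $K\to\infty$, give
$$\limsup_N\Pr(\omega_N(t^\circ)\in E)\le\Pr(E\cap O_{R,\varepsilon})/D .$$
As $R\to\infty$ and $\varepsilon\to0$, the right side tends to $\Pr(E\mid O)$, because $\Pr(O)=D$. The same bound for the complement of $E$ proves (a).

(b) Let $E$ be the local event that no nonzero $k\ge0$ with $|k|\le R$ is $\varepsilon$-fixed. Then $U^+\subset E$. Given $\zeta>0$, choose $R$ and $\varepsilon$ so that $\Pr(E)\le(1+\zeta)D$.

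Since $t^+$ is the largest stable vector, $\omega_N(t^+)\in E$ w.h.p. For large $K$ and $N$, Lemma 2 then gives $\Pr(S_N(E)\ge1)\ge1-\zeta$. By (9), $\Pr(S_N(E)\ge2)\le2\zeta+o(1)$. So the events $\{t^\circ=t^+\}$ and $\{\omega_N(t^\circ)\in E\}$ differ by probability $O(\zeta)+o(1)$. Also $\Pr(E\setminus U^+\mid O)\le\zeta$.

The same statements hold for $t^-$ and $U^-$. Apply (a) and Proposition 2, and let $\zeta\to0$. □

**Proof of Theorem 2(i).**

By Lemma 2, the centroids of any stable $(M-1)$-partition tend to $\nu$. Fix $y_0\in(\mu_M,b)$, and add the data point nearest to $y_0$. By Lemma 1(b), the limiting centers $(\nu,y_0)$ exceed $\mu$ in every coordinate, so their thresholds are high. Hence k-means stops at $t^+$ w.h.p. A data point near some $y_0\in(a,\mu_1)$ gives $t^-$. By Proposition 3(b), one of these two is optimal with probability tending to $2\sqrt D-D$. This is at least $\sqrt D$, and Lemma 1(d) applies.

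For $\mathcal G$ we need global k-means to hold a stable partition at every stage w.h.p. This follows by induction on $M$. One of its trials ends at $t^+$. W.h.p. that partition is better than every partition with fewer than $M$ nonempty clusters, since the optimal quantization error of $f$ decreases strictly with $M$. So the partition kept has no empty cluster. This proves (i), and also shows that $\Pr(\mathcal G\setminus\mathcal R_1)\to0$. □

**Proof of Theorem 2(iii).**

Let $\mathcal T_r$ be the event that $F$ has a fixed point $k$ for which $w_1(k),\dots,w_M(k)$ has a subsequence of length $2r$ with signs $+,-,\dots,+,-$. Up to a null set, it is an increasing union of local events, obtained by requiring $k$ to be bounded and $\varepsilon'$-fixed for some given $\varepsilon'>0$.

Suppose $\omega_N(t^\circ)$ lies in one of these local events. By (2) and Lemmas 1(b) and 2, w.h.p. Proposition 1 applies to $P=t^\circ$, to $Q=t^\circ[k]$ and to the centroids of every stable $(M-1)$-partition. Proposition 3(a) therefore gives
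$$\limsup_N\Pr(\mathcal R_r)\le\Pr(O\setminus\mathcal T_r)/D_M .\tag{11}$$

*Blocks.* Fix $\zeta\in(0,1/2)$. Put $d_L=(L+1)4^{-L}$, and choose $L$ with $4d_L^{3/2}\le(e^\zeta/8)^L$. Divide $1,\dots,n$ into blocks of $L$ consecutive indices, ignoring any remainder.

For a block $J$ and an integer $K$, call $k$ *small* if it is nonzero, nonnegative, supported in $J$, and has sum at most $K$. Let $U_J^+$ be the event that no small $k$ has $F(k)\ge k$. Let $O_J^+$ be the event that $H(k)>0$ for all small $k$. Both depend only on the positive points of the processes indexed by $J$. Let $U_J^-$ and $O_J^-$ be their mirror images.

For the uniform density with $L+1$ clusters, Proposition 2 shows that the probabilities of these events tend to $d_L$ and $\sqrt{d_L}$ as $K\to\infty$. Fix $K$ so that, in that case,
$$\Pr(U_J^\pm)<2d_L,\qquad\Pr(O_J^\pm)<2\sqrt{d_L}.\tag{12}$$
These events involve finitely many inequalities, in which equality has probability zero. So their probabilities are continuous in the entries of $B$ and the ratios of the $g_i$.

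Put $\ell=8K^2$. Call $J$ *good* if $V$ oscillates by at most $\eta$ on every cell adjacent to a threshold whose index is within $\ell$ of $J$. As $\eta\to0$, the corresponding $\alpha_i$ and $\beta_i$ tend to $1/2$. Hence the entries of $B$ tend to those of the uniform case, and the ratios $g_i/g_{i+1}=B_{i+1,i}/B_{i,i+1}$ tend to one.

Fix $\eta$ so small that every good block satisfies (12) and, over the indices within $\ell$ of it,
$$B_{ii}\ge\tfrac14,\qquad B_{ij}\le1,\qquad g\le g_i\le2g\quad\text{for some } g>0.$$
By Lemma 1(c), all but $o(M)$ blocks are good.

*Traps stay near their blocks.* Suppose that $O$ holds, $J$ is good, and a small $k$ has $F(k)\ge k$. Then $\Phi_i(k_i)\le k_i(Bk)_i$ for all $i$, so
$$H(k)\le\tfrac12k^{\mathsf T}GBk\le gK^2 .$$
Let $k$ grow. Its first $\ell$ steps stay within $\ell$ of $J$, and by (5) each lowers $H$ by at least $g/8$. As $H$ stays positive on $O$, there are fewer than $\ell$ steps. So if $U_J^+$ fails on $O$, there is a right trap supported within $\ell-1$ of $J$. The same holds for $U_J^-$ and left traps.

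*Counting.* Scan the good blocks from left to right. Mark the first one where $U_J^+$ fails, and skip the next $2\ell$ blocks. Then mark the first good block where $U_J^-$ fails, skip $2\ell$ blocks, and continue with alternating signs.

Suppose that $O$ holds and $2r$ blocks are marked. The resulting traps alternate in sign, and consecutive supports have at least two indices between them. As $B$ is tridiagonal, their sum $k$ is a fixed point of $F$, and $w_i(k)$ has the sign of $k_i$ whenever $k_i\ne0$. So $\mathcal T_r$ holds.

On $O\setminus\mathcal T_r$, therefore, fewer than $2r$ blocks are marked. Every good block that is neither marked nor skipped satisfies $U_J^+\cap O_J^-$ or $U_J^-\cap O_J^+$, and the set of marked blocks determines which. For a fixed set of marked blocks these events are independent, and by (12) each has probability at most $4d_L^{3/2}$.

Let $r\le\delta M$, with $\delta$ small and $M$ large. Then there are at most $\sum_{j<2r}\binom Mj\le e^{\zeta M}$ possible sets of marked blocks. At most $2r(2\ell+1)$ blocks are marked or skipped, so at least $(1-\zeta)M/L$ good blocks remain. Also $D_M\ge e^{-\zeta M}4^{-M}$ by Lemma 1(d). The right side of (11) is thus at most
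$$e^{2\zeta M}\,4^M\,(e^\zeta/8)^{(1-\zeta)M}\le(e^{6\zeta}/2)^M .$$
Taking $\zeta$ small proves (iii). The final assertions of the theorem follow from (iii), Lemma 1(d) and the proof of (i). □

**Proof of Theorem 2(ii).**

Let $\omega^*$ be a finite configuration inside $(-R,R)$, with multiple points allowed and no point at zero. Suppose that $H(k)>0$ for each $k\ne0$ that moves only its points. We claim that, for every $\varepsilon>0$, the following local event has positive probability given $O$: the points in $[-R,R]$ are those of $\omega^*$, each displaced by less than $\varepsilon$.

Choose $\zeta>0$ with $G((1-\zeta)I-B)$ positive definite. For any $R'\ge R$, with positive probability the displacements are as small as we please, and the $l$th further point on each half-line is beyond distance $R'+(1-\zeta)l$ for all $l$. Any $k$ that moves a further point then has $H(k)\ge R'\min_ig_i-C_0$, with $C_0$ independent of $R'$. So $O$ holds when $R'$ is large, and the claim follows.

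*Case $M\ge4$.* Let $\omega^*$ have the point $\frac34B_{11}$ in its first set, the point $-\frac34B_{nn}$ in its last set, and no others. The condition on $H$ holds. For large $R$ and small $\varepsilon$, the vector $k=e_1-e_n$ is a fixed point of $F$, and $w_1(k)>0>w_M(k)$. So $\Pr(\mathcal T_1\mid O)>0$, and (11) gives the result.

*Case $M=3$.* We first show that $\beta_1\ge\alpha_2$ or $\alpha_3\ge\beta_2$, using (8) and $\alpha_2+\beta_2\le1$. If $f$ is nonincreasing on the last two cells, then $\alpha_3\ge\frac12\ge1-\alpha_2\ge\beta_2$. The case of $f$ nondecreasing on the first two cells is symmetric. Otherwise $\beta_1,\alpha_3\ge\frac12\ge\min(\alpha_2,\beta_2)$.

It follows that $2B_{12}B_{21}<B_{11}B_{22}$. So $C=B^{-1}$ exists, and $0<C_{22}<2/B_{22}$. Choose a large $\xi$, not of the form $(Bk)_2$ with $k\in\mathbf Z^2$, and integers $L,L'$ with
$$C_{22}(\xi+1)+|C_{21}|<L<\frac{2(\xi-B_{21})}{B_{22}},\qquad L'>|C_{11}|+|C_{12}|(\xi+1).$$
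The first set of $\omega^*$ has one point at each of $\pm\frac34B_{11}$, and $L'$ points at each of $\pm\xi'$, where $\xi'>\xi$. The second set has $L$ points at each of $\pm\xi$.

For nonzero $k$ with $0\le k_1\le1$ and $0\le k_2\le L$,
$$H(k)=\tfrac14g_1B_{11}k_1+g_2k_2\left(\xi-\tfrac12B_{22}k_2-B_{21}k_1\right)>0 .$$
If $\xi'$ is large, then $H(k)>0$ also for $k_1\ge2$. Other signs are covered by symmetry and the splitting used in Proposition 2. By the claim and Proposition 3(a), with probability bounded away from zero $\omega_N(t^\circ)$ is an $\varepsilon$-displacement of $\omega^*$ on $[-\xi'-1,\xi'+1]$. We show that $\mathcal L$ then fails w.h.p., if $\varepsilon$ is small.

Let $m$ be the optimal centroids. Call a center vector $c$ *close* if its thresholds $s_i$ satisfy $Nf_i|s_i-t_i^\circ|\le\xi'+1$. Then, for some $d$,
$$c-m=(d,-d,d)+O(1/N).\tag{13}$$
Three facts hold w.h.p.

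First, no 1-extension of the optimal 2-partition is close. By Lemma 1(b), either two adjacent entries of $c-m$ have the same sign, or the outer entries have opposite signs, and these entries are bounded away from zero. This contradicts (13).

Second, if the centroids $c$ of $t^\circ[k]$ are close, then $|k|$ is bounded independently of $N$ and $\varepsilon$. Indeed, $c_1-m_1$ has the sign of $k_1$, and $c_3-m_3$ has the sign of $k_2$. If these signs agree, $c_2-m_2$ shares them. In every case (13) forces $d=O(1/N)$. As $c_1$ increases with $k_1$ and $c_3$ with $k_2$, formula (2) bounds $k$.

Third, a run from a 1-extension that reaches $t^\circ$ has no empty clusters. By the first fact, its first iteration moves a center. From then on its value is below that of the optimal 2-partition.

Now suppose such a run exists. The centers from which $t^\circ$ is first formed are close. So they are the centroids of some $t^\circ[k]$ with $k\ne0$ bounded. By (2),
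$$|(Bk)_1|\le\tfrac34B_{11}+2\varepsilon<B_{11}\le1,\qquad|(Bk)_2|\le\xi+1 .$$
Hence $|k_1|<L'$ and $|k_2|<L$.

The centers from which $t^\circ[k]$ was formed are therefore close as well, and their second threshold satisfies $Nf_2|s_2-t_2^\circ|\le\xi+\varepsilon$. They are the centroids of some $t^\circ[k']$, with $k'$ in a finite set independent of $\varepsilon$. For small $\varepsilon$, no such $(Bk')_2$ is within $2\varepsilon$ of $\pm\xi$. By (2), no data point then separates $s_2$ from $t_2^\circ$, so $k_2=0$. But now $B_{11}|k_1|=|(Bk)_1|<B_{11}$, so $k=0$, a contradiction. □
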